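# A Short Proof of the Box-Constrained ℓ₁-Certificate for Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Randomized smoothing with uniform noise certifies a classifier through the overlap of two cubes. Voráček & Hein (2023) determined the smallest overlap that an ℓ₁-bounded adversary can reach inside the image domain $[0,1]^d$, using majorization and Schur-concavity. We prove their theorem by sorting the perturbation and multiplying $d$ instances of $1+u\le e^u$. The proof gives the exact minimum for every image, budget and noise level. Their image-independent certificate does not even need the sorting: it is a product of $d$ instances of Bernoulli's inequality.

## 1. Introduction

Small changes of an image can alter the prediction of a neural network (Szegedy et al., 2014). Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) averages the network over noise, and the averaged classifier provably keeps its prediction near a given input. For the ℓ₁-threat model, uniform noise on a cube was analysed by Lee et al. (2019) and Yang et al. (2020), and splitting noise was introduced by Levine & Feizi (2021).

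Voráček & Hein (2023), henceforth VH, enlarged the certificates for both kinds of noise by restricting the adversary to $[0,1]^d$. Their main result has an image-independent form (VH Theorem 2.6) and a stronger, exact form for a given image (VH Theorem 2.8). The latter says that the worst perturbation is greedy: it exhausts the pixel that can move farthest, then the next one, and so on.

The underlying task is to minimize a product under a budget and individual upper bounds. We know of no proof of VH Theorem 2.8 besides the original one, but there are three standard approaches to such tasks:

- Show that the objective is Schur-concave and find the largest feasible vector in the majorization order. This is the approach of VH; see Bianchi et al. (2011) for such maximal vectors in general.
- Establish the same majorization and apply Karamata's inequality; see, e.g., (Kadelburg et al., 2005; Han & Nie, 2026).
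- Push a minimizer to a vertex of the feasible polytope, by concavity or by repeated transfers between two coordinates, and compare the vertices; see, e.g., (Ene & Vladu, 2019, Lemma A.1) for equal bounds.

**Contributions:** We prove both forms of the result without any of these tools. The observation behind the exact form (Theorem 2.4) is that every feasible perturbation, once sorted, lies below the greedy one before a fixed position and above it afterwards. Its value at that position supplies a single constant with which all coordinates can be bounded separately. The image-independent form (Theorem 2.2) needs no minimization at all.

The statements are those of VH, apart from positive parts that make the exact formula valid for small noise as well. The two devices we use are classical. Exploiting a single sign change is the idea of the cut criterion of Karlin & Novikoff (1963); see also Marshall et al. (2011, Chapter 5). Multiplying the tangent bounds $1+u\le e^u$ is Pólya's proof of the AM–GM inequality (Steele, 2004, Chapter 2), and tangent bounds also start one of the usual proofs of Karamata's inequality. Our contribution is to combine these devices into a direct proof of the certificate. No cited result is used as a step.

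### 1.1. Notation

We write $\mathcal B_p(x,r)$ for the closed $\ell_p$-ball of radius $r$ around $x\in\mathbb R^d$, and $u_+=\max\{u,0\}$. The bracket $[\![P]\!]$ is $1$ if $P$ holds and $0$ otherwise, and $0^0=1$. The noise level is $\lambda>0$, and $L=2\lambda$ is the side length of the noise cube.

## 2. Randomized Smoothing

Section 2.1 recalls why overlaps yield certificates, and Section 2.2 contains the two short proofs. Sections 2.3 and 2.4 carry them over to the other settings of VH.

### 2.1. Mathematics of Randomized Smoothing

Let $f:\mathbb R^d\to[0,1]$ be a measurable base classifier. If $f$ has internal randomness, we replace it by its mean. The smoothed classifier $h(x)$ is the average of $f$ over $\mathcal B_\infty(x,\lambda)$, and its prediction is $H(x)=[\![h(x)>1/2]\!]$.

Two intervals of length $L$ whose centers are $u$ apart share a length of $(L-u)_+$. Hence the relative overlap of two noise cubes is

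$$
V(x,y):=\frac{\mathrm{Vol}(\mathcal B_\infty(x,\lambda)\cap\mathcal B_\infty(y,\lambda))}{\mathrm{Vol}(\mathcal B_\infty(x,\lambda))}
=\prod_{i=1}^d\Big(1-\frac{|x_i-y_i|}{L}\Big)_+ . \tag{1}
$$

The following fact is standard (Lee et al., 2019; Li et al., 2021; VH Proposition 2.1).

**Proposition 2.1.** *For all $x,y$ we have $|h(x)-h(y)|\le 1-V(x,y)$.*

*Proof.* Let $B_x,B_y$ be the two cubes. The integrals over their intersection cancel, so

$$
h(x)-h(y)=L^{-d}\int_{B_x\setminus B_y}f\;-\;L^{-d}\int_{B_y\setminus B_x}f .
$$

This is a difference of two numbers in $[0,1-V(x,y)]$. □

### 2.2. Box Constraints

We begin with the bound that is the same for all images. No pixel can change by more than $1$, which is exactly what Bernoulli's inequality requires:

$$
1-au\ \ge\ (1-a)^u\qquad\text{for } a,u\in[0,1]. \tag{2}
$$

**Theorem 2.2** (VH Theorem 2.6)**.** *Let $L\ge1$, so that the power below is defined. For all $x,y\in[0,1]^d$,*

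$$
|h(x)-h(y)|\le 1-\Big(1-\frac1L\Big)^{\|x-y\|_1}.
$$

*Proof.* By (2), the $i$-th factor of (1) is at least $(1-1/L)^{|x_i-y_i|}$. Multiply over $i$ and apply Proposition 2.1. □

**Corollary 2.3** (of Theorem 2.2)**.** *Let $L>1$, $x,y\in[0,1]^d$ and $h(x)>1/2$. Then $H(y)=1$ whenever*

$$
\|x-y\|_1<\frac{\ln(3/2-h(x))}{\ln(1-1/L)} .
$$

*Proof.* The condition says that $(1-1/L)^{\|x-y\|_1}>3/2-h(x)$. Theorem 2.2 then gives $h(y)>1/2$. □

For a given image $x$, pixel $i$ can move by at most $m_i=\max\{x_i,1-x_i\}$. The next theorem takes these individual limits into account and is exact. Appendix A.1 translates it into the notation of VH.

**Theorem 2.4** (VH Theorem 2.8)**.** *Let $L>0$ and $x\in[0,1]^d$, with the coordinates numbered so that $m_1\ge\dots\ge m_d$. For a budget $0\le c\le\sum_i m_i$, write*

$$
c=m_1+\dots+m_T+U,\qquad 0\le T<d,\quad 0\le U\le m_{T+1},
$$

*and let $g=(m_1,\dots,m_T,U,0,\dots,0)\in\mathbb R^d$ be the greedy vector. Then*

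$$
\min_{y\in[0,1]^d\cap\mathcal B_1(x,c)}V(x,y)=\prod_{i=1}^d\Big(1-\frac{g_i}{L}\Big)_+ . \tag{3}
$$

*Proof.* Moving each $x_i$ by $g_i$ towards the farther end of $[0,1]$ attains the right-hand side. It remains to prove the lower bound. We may assume $g_1<L$, since otherwise the right-hand side is $0$.

Take a feasible $y$ and sort the numbers $|x_j-y_j|$ into $z_1\ge\dots\ge z_d$. Then $z_i\le m_i$, because only the first $i-1$ pixels can move by more than $m_i$. All $z_i$ and $g_i$ are at most $\min\{m_1,c\}=g_1<L$. With $t=z_{T+1}$, every $i$ satisfies

$$
\frac{z_i-g_i}{L-z_i}\le\frac{z_i-g_i}{L-t}. \tag{4}
$$

Indeed, for $i\le T$ the numerator is $z_i-m_i\le0$ and $z_i\ge t$. For $i>T+1$ the numerator is $z_i\ge0$ and $z_i\le t$. For $i=T+1$ the two sides coincide.

Now $1+u\le e^u$, inequality (4) and $\sum_i z_i\le c=\sum_i g_i$ give

$$
\prod_{i=1}^d\frac{L-g_i}{L-z_i}
=\prod_{i=1}^d\Big(1+\frac{z_i-g_i}{L-z_i}\Big)
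\le\exp\Big(\sum_{i=1}^d\frac{z_i-g_i}{L-t}\Big)\le1,
$$

where all factors are positive. By (1), this says that $V(x,y)\ge\prod_i(1-g_i/L)$. □

The choice $x=\mathbf 0$ gives the sharp bound over all pairs of images.

**Corollary 2.5** (of Theorem 2.4; VH Proposition 2.5)**.** *Let $x,y\in[0,1]^d$ and $c=\|x-y\|_1$. Then*

$$
V(x,y)\ge\Big(1-\frac1L\Big)_+^{\lfloor c\rfloor}\Big(1-\frac{c-\lfloor c\rfloor}{L}\Big)_+ ,
$$

*and for every $c\in[0,d]$ some pair attains equality. For $L\ge1$ the right-hand side is at least $(1-1/L)^c$, with equality for integer $c$.*

*Proof.* See Appendix A.2. □

*Example 2.6.* Let $x=(0.9,0.2,0.5)$, $L=2$ and $c=1.2$. Then $m=(0.9,0.8,0.5)$, $T=1$ and $g=(0.9,0.3,0)$, so the minimal overlap is $0.55\cdot0.85=0.4675$. The competitor $y=(0.7,0.8,0.1)$ has $z=(0.6,0.4,0.2)$ and $t=0.4$. The proof uses the three bounds

$$
\frac{1.1}{1.4}\le e^{-0.3/1.6},\qquad \frac{1.7}{1.6}\le e^{0.1/1.6},\qquad \frac{2}{1.8}\le e^{0.2/1.6}.
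$$

The exponents sum to zero, so $V(x,y)\ge0.4675$. The actual value is $0.504$.

### 2.3. Smoothing with Splitting Noise

Let $L\ge1$ and let $s$ be uniform on $[0,L]^d$. Smoothing with independent splitting noise (Levine & Feizi, 2021), in the form used by VH, is defined by

$$
h(x)=\mathbb E_s f(\tilde x(s)),\qquad \tilde x_i(s)=\min\{s_i,1\}+[\![x_i>s_i]\!].
$$

For completeness we include the argument of VH that reduces this case to the previous one.

**Proposition 2.7** (VH Theorem 2.11)**.** *For $x,y\in[0,1]^d$, this $h$ also satisfies $|h(x)-h(y)|\le1-V(x,y)$.*

*Proof.* Use the same $s$ for both images. Coordinate $i$ of $\tilde x(s)$ and $\tilde y(s)$ differs exactly when $\min\{x_i,y_i\}\le s_i<\max\{x_i,y_i\}$, which has probability $|x_i-y_i|/L$. By independence, $\tilde x(s)=\tilde y(s)$ with probability $V(x,y)$. On the remaining event the two values of $f$ differ by at most $1$. □

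All certificates of Section 2.2 therefore apply to this noise too.

### 2.4. Multiclass Classification

Let $f$ return one-hot vectors and let $A,B$ be two classes. Applying Proposition 2.1 or 2.7 to $(1+f_A-f_B)/2$ gives

$$
h(y)_A-h(y)_B\ge h(x)_A-h(x)_B-2\big(1-V(x,y)\big).
$$

Suppose that $A$ leads every other class at $x$ by at least $\Delta$. Then $A$ is predicted throughout $[0,1]^d\cap\mathcal B_1(x,c)$ as soon as the product in (3) exceeds $1-\Delta/2$.

## 3. Comparison with Earlier Arguments

The proof of VH Theorem 2.8 has four ingredients:

1. the differential criterion for Schur-concavity, quoted from the literature;
2. a derivative computation that verifies the criterion for the logarithm of the product;
3. continuity and monotonicity arguments for the boundary and for unspent budget;
4. the maximality of the greedy vector in the majorization order, which consists of $d$ inequalities between partial sums of sorted entries.

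Karamata's inequality can replace the first two ingredients. It still needs the fourth, and its own proof adds a summation by parts. The vertex approach has to decide which pixels are exhausted and which one is partly used, and a proof by transfers has to be iterated until it reaches $g$.

The proof of Theorem 2.4 shares the sorting with the majorization proofs. After that it consists of the sign check (4) and one product. It uses no partial-sum inequalities, iteration or compactness, and its last inequality absorbs any unspent budget.

For the image-independent bound, VH first solve the minimization by Schur-concavity and then apply (2) to the single fractional coordinate. Applying (2) to every coordinate, as in Theorem 2.2, makes the first step unnecessary.

## 4. Conclusions

The box-constrained ℓ₁-certificates of VH follow from scalar inequalities multiplied over the pixels. Bernoulli's inequality gives the image-independent certificate. After one sort, $1+u\le e^u$ gives the exact minimal overlap at each image.

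## A. Original Form of Theorem 2.4 and Proof of Corollary 2.5

### A.1. Original Form of Theorem 2.4

VH order the pixels by increasing $\min\{x_i,1-x_i\}=1-m_i$, which is our order. They require $c>0$ to be the distance from $x$ to some image, which means $0<c\le\sum_i m_i$. They take the largest $T$ with $m_1+\dots+m_T\le c$, call the remainder $U$, and state the minimum as

$$
\Big(\prod_{i=1}^T\Big(1-\frac{m_i}{2\lambda}\Big)\Big)\Big(1-\frac{U}{2\lambda}\Big). \tag{5}
$$

If their $T$ is less than $d$, their pair $(T,U)$ is admissible in Theorem 2.4. If it equals $d$, then $U=0$, and the admissible pair $(d-1,m_d)$ gives the same product.

Thus (3) equals (5) whenever no factor of (5) is negative, and in particular whenever $2\lambda\ge1$. If a factor is negative, the cubes can be made disjoint and the minimum is $0$, as (3) states. The positive parts are needed in this case: for $d=1$, $x=0$, $c=1$ and $\lambda=1/4$, expression (5) equals $-1$.

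### A.2. Proof of Corollary 2.5

Let $w_i=|x_i-y_i|$. Then $w\in[0,1]^d$, $\|w\|_1=c$, and $V(x,y)=V(\mathbf 0,w)$ by (1). At the image $\mathbf 0$ all $m_i$ equal $1$. The greedy vector $g$ therefore consists of $\lfloor c\rfloor$ ones, followed, if $c<d$, by $c-\lfloor c\rfloor$ and zeros. Theorem 2.4 gives the bound, and the pair $(\mathbf 0,g)$ attains it.

For $L\ge1$, the last claim is (2) with $a=1/L$ and $u=c-\lfloor c\rfloor$, which is an equality when $u=0$. □
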